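# Short Proofs of the Guarantees for Semidefinite Rounding under Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

Cory-Wright and Pauphilet (2025) analyze a Goemans-Williamson algorithm that maximizes a positive semidefinite quadratic form over semi-orthogonal matrices. Their main theorem is a high-probability guarantee with a logarithmic factor and an additive error. We prove it in a few lines, with the same constants and with probability one, from a single trace inequality. The proof also shows that the guarantee holds for every feasible point, and so says nothing about the rounding. We therefore treat the tight $1/3$-approximation guarantee that replaced it in a later version of their paper as well. We prove it without the dual problem and complementary slackness conditions of the existing proof, by subtracting a small multiple of the rounded matrix from the Gaussian sample. Finally, we show that the original theorem becomes false if its additive error is deleted.

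*Key words:* Orthogonality constraints; semidefinite relaxation; randomized rounding; polar decomposition

## 1. Introduction

A matrix $U\in\mathbb R^{n\times m}$, with $n\ge m$, is semi-orthogonal if $U^\top U=I_m$. Quadratic optimization over such matrices includes both principal component analysis and Max-Cut. It is thus natural to ask how well semidefinite rounding performs on this class, and how much work it takes to find out. In this paper, we give elementary proofs of the guarantees obtained by Cory-Wright and Pauphilet (2025, 2026). We first recall the algorithm and its existing analyses.

### 1.1. From Binary Variables to Semi-Orthogonal Matrices

To maximize a quadratic form over $\{-1,1\}^n$, Goemans and Williamson (1995) solve a semidefinite relaxation, draw a Gaussian vector with the optimal matrix as its covariance, and take signs. For positive semidefinite objectives, this retains a fraction $2/\pi$ of the relaxation's value on average (Nesterov 1998). The matrix counterpart of this problem is

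$$\max_{U\in\mathbb R^{n\times m}}\quad f(U):=\operatorname{vec}(U)^\top A\operatorname{vec}(U)\quad\text{s.t.}\quad U^\top U=I_m, \tag{1}$$

where $A\in\mathcal S_+^{nm}$. Burer and Park (2024) relax it to

$$v^\star:=\max_{W\in\mathcal S^{nm}_+}\ \langle A,W\rangle\quad\text{s.t.}\quad \big[\operatorname{tr}(W^{(j,j')})\big]_{j,j'\in[m]}=I_m,\quad \sum_{j\in[m]}W^{(j,j)}\preceq I_n, \tag{2}$$

where the $W^{(j,j')}$ are the $n\times n$ blocks of $W$. Cory-Wright and Pauphilet (2025, Algorithm 2) round this relaxation as follows.

> **Algorithm 1** Sampling and projection for Problem (1)
>
> 1. Find an optimal solution $W^\star$ of (2).
> 2. Draw $G\in\mathbb R^{n\times m}$ with $\operatorname{vec}(G)\sim\mathcal N(0,W^\star)$.
> 3. Return a semi-orthogonal matrix $Q$ that minimizes $\|Q-G\|_F$.

### 1.2. Existing Analyses

*Additive Guarantee:* The main theorem of Cory-Wright and Pauphilet (2025, Theorem 1) states that, with probability at least $1-\delta$,

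$$\alpha\langle A,W^\star\rangle-m\|A\|_F\le f(Q),\qquad\text{where}\quad \alpha:=\frac1{\log(n+m)+\log(1/\delta)}. \tag{3}$$

Their argument is the only one we know of. It estimates the projection error through the singular values of $G$, bounds the variance parameter of $G$ as a matrix Gaussian series, and invokes the matrix concentration inequality of Tropp (2012). Its last display is (3) with the sampled value $f(G)$ in place of its mean $\langle A,W^\star\rangle$.

*Multiplicative Guarantee:* In a revised version, Cory-Wright and Pauphilet (2026, Theorem 3 and Proposition 4) show that $\mathbb E[f(Q)]\ge v^\star/3$ and that $1/3$ is tight for Algorithm 1. They derive the dual of (2), establish strong duality, and shift an optimal dual solution to make both multipliers positive semidefinite. Complementary slackness then reduces the problem to weighted traces, which they bound using fourth moments.

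*Grothendieck and Khintchine Inequalities:* Problem (1) is a case of the noncommutative Grothendieck problem, for which Naor et al. (2014) obtain a constant ratio with a different rounding. Our proof of the $1/3$ guarantee borrows three ideas from this literature. Comparing a Gaussian variable with a multiple of its sign goes back to Rietz (1974); see also Alon and Naor (2006). Haagerup and Musat (2007, Lemmas 2.6 and 2.14) use fourth moments to bound the row and column second moments of the difference between a random matrix and its truncation. Naor et al. (2014, Lemma 6 of the arXiv version) show that the equality constraints of their relaxation can be weakened to inequalities.

### 1.3. Contributions and Structure

In Section 2, we prove the main theorem (3) directly from the constraint $\operatorname{tr}(W^\star)=m$, and show that its additive term cannot be deleted. In Section 3, we give a primal proof of the $1/3$ guarantee. Both guarantees are due to Cory-Wright and Pauphilet, and our contribution lies in the proofs. For completeness, Section EC.1 proves the variant of (3) with $f(G)$, also without matrix concentration. None of these proofs relies on a result from the papers above.

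### 1.4. Notations

We write $[m]=\{1,\dots,m\}$, $\mathcal S^d_+$ for the positive semidefinite $d\times d$ matrices, and $\preceq$ for the associated order. We use $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $\|X\|_F^2=\langle X,X\rangle$, and $|X|=(X^\top X)^{1/2}$. The vector $\operatorname{vec}(X)$ lists the columns of $X$ in order, and $C\otimes D$ is the matrix with blocks $C_{j,j'}D$. Logarithms are natural.

## 2. The Additive Guarantee

In this section, we prove (3) and then examine the role of its additive term.

### 2.1. Proof of the Main Theorem

For $\delta\ge1$, a guarantee with probability $1-\delta$ asserts nothing. The following statement therefore contains Theorem 1 of Cory-Wright and Pauphilet (2025) in full.

**Theorem 1.** *Let $A\in\mathcal S^{nm}_+$ and $\delta\in(0,1)$. Then (3) holds for every semi-orthogonal $Q\in\mathbb R^{n\times m}$. In particular, the output of Algorithm 1 satisfies (3) with probability one.*

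*Proof of Theorem 1.* We have $0\preceq A\preceq\|A\|_F\,I_{nm}$, and the constraints of (2) give $W^\star\succeq0$ and $\operatorname{tr}(W^\star)=m$. Hence

$$0\le\langle A,W^\star\rangle\le m\|A\|_F .$$

If $n+m\ge3$, then $\alpha\le1/\log3<1$, so $\alpha\langle A,W^\star\rangle-m\|A\|_F\le0\le f(Q)$.

Otherwise $n=m=1$, so $A$ is a scalar $a\ge0$, $W^\star=1$, and $Q=\pm1$. Then (3) reads $(\alpha-1)a\le a$, which holds because $\alpha\le1/\log2<2$. □

### 2.2. The Role of the Additive Term

The proof is short because the additive term outweighs the multiplicative one. Cory-Wright and Pauphilet (2025) raise the possibility of removing this term. With the same dependence on $\delta$, this cannot be done, even at the cost of a constant factor.

**Proposition 1.** *For $(n,m)=(3,2)$, there exist $A\succeq0$ and an optimal solution $W^\star$ of (2) such that, for every $\kappa>0$ and all sufficiently small $\delta>0$, the output of Algorithm 1 satisfies $\mathbb P\big(f(Q)<\kappa\alpha\langle A,W^\star\rangle\big)>\delta$.*

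*Proof of Proposition 1.* Take $A=I_2\otimes\operatorname{Diag}(1,0,0)$, so that $f(U)$ is the squared norm of the first row of $U$. The last constraint in (2) gives $v^\star\le1$, and the feasible matrix $W^\star=I_2\otimes\operatorname{Diag}(\frac12,\frac14,\frac14)$ attains this value.

Let $x^\top$ be the first row of $G$ and $H$ the remaining $2\times2$ block. Then $\|x\|^2$ is exponential with mean one. The event $H^\top H\succeq I_2$ is independent of $x$ and has probability $p>0$. On this event, $G^\top G\succeq I_2$ and $Q=G(G^\top G)^{-1/2}$, so $f(Q)=x^\top(G^\top G)^{-1}x\le\|x\|^2$. Therefore

$$\mathbb P\big(f(Q)<\kappa\alpha\big)\ge p\,(1-e^{-\kappa\alpha}).$$

As $\delta\to0$, the right-hand side is asymptotic to $p\kappa/\log(1/\delta)$, and so eventually exceeds $\delta$. □

## 3. The Multiplicative Guarantee

In this section, we prove the guarantee in expectation, which does distinguish $Q$ from an arbitrary feasible point. Section 3.1 gives the argument, and Sections 3.2–3.3 prove the two lemmas it uses.

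We need two standard facts. First, if $X$ is a random $n\times m$ matrix and $W=\mathbb E[\operatorname{vec}(X)\operatorname{vec}(X)^\top]$, then

$$\big[\operatorname{tr}(W^{(j,j')})\big]_{j,j'}=\mathbb E[X^\top X],\qquad \sum_jW^{(j,j)}=\mathbb E[XX^\top],\qquad \langle A,W\rangle=\mathbb E[f(X)]. \tag{4}$$

In particular, $\mathbb E[G^\top G]=I_m$, $\mathbb E[GG^\top]\preceq I_n$, and $\mathbb E[f(G)]=v^\star$.

Second, let $G=\sum_is_iu_iw_i^\top$ be a singular value decomposition. Over semi-orthogonal $U$, minimizing $\|U-G\|_F$ amounts to maximizing $\sum_is_iu_i^\top Uw_i$. So $Qw_i=u_i$, and hence $Q^\top u_i=w_i$, whenever $s_i>0$. Under any measurable rule for breaking ties, we thus have

$$Q^\top G=|G|,\qquad QG^\top=|G^\top|. \tag{5}$$

### 3.1. Performance Analysis

**Theorem 2** (Cory-Wright and Pauphilet 2026, Theorem 3). *Let $A\in\mathcal S_+^{nm}$. The output of Algorithm 1 satisfies $\mathbb E[f(Q)]\ge v^\star/3$.*

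*Intuition for the Proof of Theorem 2:* Replacing $G$ by $G-tQ$, for a small $t>0$, creates slack of order $t$ in both constraints of (2). The objective must then fall by an amount of order $t$, since otherwise we could rescale and improve on $W^\star$. By the triangle inequality, it can only fall this fast if $\mathbb E[f(Q)]$ is large.

The first lemma converts slack into a bound on the objective, and the second supplies the slack.

**Lemma 1.** *Let $\rho>0$. If a random $n\times m$ matrix $R$ satisfies $\mathbb E[R^\top R]\preceq\rho I_m$ and $\mathbb E[RR^\top]\preceq\rho I_n$, then $\mathbb E[f(R)]\le\rho\,v^\star$.*

**Lemma 2.** *Let $G$ be a matrix of any shape with centered, jointly Gaussian entries. If $\mathbb E[G^\top G]\preceq I$ and $\mathbb E[GG^\top]\preceq I$, then $\mathbb E|G|\succeq\mathbb E[G^\top G]/\sqrt3$.*

*Proof of Theorem 2.* Let $c=1/\sqrt3$ and $0<t\le c$, so that $1-2ct>0$. Set $R=G-tQ$ and $\rho=1-2ct+t^2$. By (5) and Lemma 2, applied to $G$ and to $G^\top$,

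$$\begin{aligned}
\mathbb E[R^\top R]&=\mathbb E\big[G^\top G-2t|G|+t^2Q^\top Q\big]\preceq(1-2ct)\,\mathbb E[G^\top G]+t^2I_m\preceq\rho I_m,\\
\mathbb E[RR^\top]&=\mathbb E\big[GG^\top-2t|G^\top|+t^2QQ^\top\big]\preceq(1-2ct)\,\mathbb E[GG^\top]+t^2I_n\preceq\rho I_n .
\end{aligned}$$

Since $A\succeq0$, the map $X\mapsto\sqrt{\mathbb E[f(X)]}$ is a seminorm. The triangle inequality for $G=R+tQ$ and Lemma 1 give

$$\sqrt{v^\star}=\sqrt{\mathbb E[f(G)]}\le\sqrt{\rho\,v^\star}+t\sqrt{\mathbb E[f(Q)]}. \tag{6}$$

As $\sqrt\rho\le(1+\rho)/2=1-ct+t^2/2$, we obtain $\sqrt{\mathbb E[f(Q)]}\ge(c-t/2)\sqrt{v^\star}$. Let $t\to0$. □

**Remark 1.** The optimality of $W^\star$ enters only through the equality in (6), so the proof also covers inexact solutions. Suppose we sample from a feasible $W$ with $\langle A,W\rangle\ge(1-\varepsilon)v^\star$, where $0<\varepsilon\le1/6$. Then $\sqrt{\mathbb E[f(G)]}\ge(1-\varepsilon)\sqrt{v^\star}$, and the choice $t=\sqrt{2\varepsilon}$ yields $\mathbb E[f(Q)]\ge(1/\sqrt3-\sqrt{2\varepsilon})^2\,v^\star$.

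### 3.2. Proof of Lemma 1

In the spirit of Naor et al. (2014), we complete the second moment matrix of $R$ to a feasible solution.

*Proof of Lemma 1.* By scaling, assume $\rho=1$. Let

$$W=\mathbb E[\operatorname{vec}(R)\operatorname{vec}(R)^\top],\qquad C=I_m-\mathbb E[R^\top R],\qquad D=I_n-\mathbb E[RR^\top].$$

Then $C,D\succeq0$ and $\operatorname{tr}(D)-\operatorname{tr}(C)=n-m\ge0$. If $D=0$, then $C=0$, so $W$ is feasible for (2) and the claim follows from (4).

Otherwise, let $Z=C\otimes D/\operatorname{tr}(D)\succeq0$. Its block traces form the matrix $C$, and its diagonal blocks sum to $\frac{\operatorname{tr}(C)}{\operatorname{tr}(D)}D\preceq D$. By (4), $W+Z$ is feasible, so $\mathbb E[f(R)]=\langle A,W\rangle\le\langle A,W+Z\rangle\le v^\star$. □

### 3.3. Proof of Lemma 2

This step is shared with the existing proof: Lemma 2 is a version of Lemmas 2 and 8 of Cory-Wright and Pauphilet (2026) in the semidefinite order. The fourth-moment computation is the one Haagerup and Musat (2007) carry out for random signs.

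*Proof of Lemma 2.* Write $G=\sum_kz_kB_k$ with fixed matrices $B_k$ and independent standard normal $z_k$. Let $M_{k\ell}=B_k^\top B_\ell=M_{\ell k}^\top$ and $P=\mathbb E[G^\top G]=\sum_kM_{kk}$. The three ways of pairing four Gaussian variables give

$$\mathbb E\big[|G|^4\big]=P^2+\sum_{k,\ell}M_{k\ell}M_{\ell k}+\sum_{k,\ell}M_{k\ell}^2 .$$

Each of these three symmetric matrices is at most $P$. For the first, this follows from $0\preceq P\preceq I$. The second equals $\sum_kB_k^\top\,\mathbb E[GG^\top]\,B_k\preceq P$. The third is at most the second because, by Cauchy-Schwarz, $\sum_{k,\ell}\langle M_{\ell k}x,M_{k\ell}x\rangle\le\sum_{k,\ell}\|M_{\ell k}x\|^2$ for every vector $x$.

For $s\ge0$, we have $6\sqrt3\,s-9s^2+s^4=s(s-\sqrt3)^2(s+2\sqrt3)\ge0$. Applying this to the eigenvalues of $|G|$ and taking expectations gives

$$6\sqrt3\;\mathbb E|G|\succeq9P-\mathbb E\big[|G|^4\big]\succeq6P. \qquad\square$$

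## 4. Conclusion

The additive guarantee for Algorithm 1 follows from the trace of the relaxed solution alone, and it fails once the additive term is deleted. The $1/3$ guarantee follows from a fourth-moment bound and a comparison of $G$ with $G-tQ$ in the primal relaxation. Neither requires matrix concentration or semidefinite duality.

## Supplementary Material

### EC.1. Comparison with the Sampled Objective

The argument of Cory-Wright and Pauphilet (2025) ends with the inequality below. It is not needed for Theorem 1. We include it to show that it, too, has an elementary proof, whose last step is a standard convexity comparison for weighted chi-squared sums.

**Proposition EC.1.** *Let $A\in\mathcal S_+^{nm}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the matrices in Algorithm 1 satisfy $\alpha f(G)-m\|A\|_F\le f(Q)$.*

*Proof of Proposition EC.1.* Let $\tau=\langle G,Q\rangle/(2m)$, which equals $\operatorname{tr}|G|/(2m)$ by (5). Define

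$$T:=\tau^2+\frac{\|G-\tau Q\|_F^2}m=\frac{\|G\|_F^2}m-2\tau^2 .$$

The triangle inequality and Cauchy-Schwarz give

$$f(G)\le\Big(\tau\sqrt{f(Q)}+\|G-\tau Q\|_F\sqrt{\|A\|_F}\Big)^2\le T\,\big(f(Q)+m\|A\|_F\big).$$

It thus suffices to show that $\mathbb P(T>L)\le\delta$ for $L=1/\alpha$.

Diagonalizing $W^\star$, write $G=\sum_kz_kB_k$ with independent standard normal $z_k$ and $\langle B_k,B_\ell\rangle=0$ for $k\ne\ell$. Let $\mu_k=\|B_k\|_F^2/m$, ordered so that $\mu_1\ge\mu_2\ge\cdots$; these numbers sum to one. Since $B_1^\top B_1\preceq\mathbb E[G^\top G]=I_m$, we have $m\mu_1|z_1|=|\langle G,B_1\rangle|\le\operatorname{tr}|G|=2m\tau$. Hence

$$T\le\sum_k\gamma_kz_k^2,\qquad\text{where }\gamma_1=\mu_1-\mu_1^2/2\text{ and }\gamma_k=\mu_k\text{ for }k\ge2 .$$

Let $\xi$ be half the sum of two independent squared standard normals, so that $\xi$ is exponential with mean one. If $n=m=1$, then $T\le z_1^2/2$ and $\mathbb P(T>L)\le\mathbb P(\xi>L)=\delta/2$.

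If $n+m\ge3$, then $L>1$. The vector $\gamma$ lies in the polytope $\{0\le\gamma_k\le\frac12,\ \sum_k\gamma_k\le1\}$. Each vertex of this polytope has at most two nonzero coordinates, all equal to $\frac12$. Writing $y_+=\max(y,0)$, the convex function $\gamma\mapsto\mathbb E(\sum_k\gamma_kz_k^2-L+1)_+$ attains its maximum at a vertex. Therefore

$$\mathbb P(T>L)\le\mathbb E(T-L+1)_+\le\mathbb E(\xi-L+1)_+=e^{1-L}=\frac{e\,\delta}{n+m}\le\delta. \qquad\square$$
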